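\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{E}}
\newcommand{\tX}{\tilde{\mathcal{E}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{\textbf{\Large How Far Does Information Validate the Prior?\\ A Two-State Reduction and Sharp Bounds}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Kartik, Lee, and Suen show that a Bayesian expects better information to pull another's posterior mean toward her own prior mean. They assume finitely many states, likelihood-ratio ordered priors, and monotone likelihood ratios. Under those hypotheses, we characterize every continuous function of the two posterior means that she must expect to fall with information. Whenever there is a counterexample, there is one with two states and two signals. If the states can be any real numbers, the only nonnegative functions that survive are increasing concave transformations of the gap in means. If the states lie in a known bounded interval, the theorem can be strengthened: we give a sharp lower bound on the expected movement. For separating equilibria of signaling games with linear costs and single crossing, we find the exact worst-case factor by which better outside information raises signaling costs. With arbitrary positive states and constant relative risk aversion $\gamma\ge0$, that factor is one if $\gamma\le1$ and infinite if $\gamma>1$.
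\end{abstract}

\section{Introduction}

Two people who disagree may each be confident that the evidence will bring the other around. \citet{KLS}, henceforth KLS, show that this confidence is Bayesian. Suppose that there are finitely many states, that Bob's prior likelihood-ratio dominates Anne's, and that signals have the monotone likelihood-ratio property (MLRP). Then the more informative the experiment, the smaller Anne expects the gap between their posterior means to be. KLS call this \emph{information validates the prior} (IVP).

How much more follows from the same hypotheses? Could disagreement be measured by something other than the gap in means? Can one say how far Anne expects Bob to move? And what becomes of the applications when payoffs are not linear in Bob's mean?

\paragraph{Two states suffice.} Let $D(m_A,m_B)$ be any continuous function of the two posterior means, and let the states range over a given open interval. Theorem~\ref{thm:two} shows that Anne expects information to reduce $D$ in every model satisfying the hypotheses if and only if she does so in every model with two states and two signals. The latter property is the concavity of explicit functions of one variable. So every proposed extension of IVP of this form is either true or refuted by a two-by-two example.

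\paragraph{The limits of validation.} When the states can be any real numbers, there is essentially nothing to add to IVP. Among nonnegative $D$, only the increasing concave transformations of $m_B-m_A$ survive (Theorem~\ref{thm:real}). When the states lie in a bounded interval $[a,b]$, more is true. If the prior means differ, the fraction of the gap that Anne expects to be closed is at least
\[
\frac{\Var_B(m_B^s)}{(m_B-a)(b-m_B)},
\]
where $m_B$ is Bob's prior mean and $m_B^s$ his posterior mean. This bound is attained for every feasible distribution of $m_B^s$ (Theorem~\ref{thm:bounded}). Both individuals also expect information to reduce a normalized gap, a statement from which IVP follows as a limiting case.

\paragraph{An application.} KLS use IVP to show that outside information lowers wasteful signaling when the state is binary and the sender's payoff is linear in the receiver's belief. They show by example that some nonlinear payoffs reverse the conclusion. Section~\ref{sec:signal} locates the boundary, for any finite number of states. We study separating equilibria with costs linear in effort, single crossing, and a continuously differentiable payoff $V$, with $V'>0$, of the receiver's posterior mean. Theorem~\ref{thm:signal} gives, for every such $V$, the exact worst-case factor by which a better MLRP-experiment can raise signaling costs. When the states can be any positive numbers, costs never rise if and only if $mV'(m)$ is concave. For a smooth payoff with $V''<0$, this says that relative prudence is at most two.

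\paragraph{Earlier work.} The closest extension of IVP that we know is due to \citet{EOSV}. They allow Bob to assign a worker to tasks, which covers increasing convex functions of his mean when he is the pessimist. \citet{FK} and \citet{HR} study the posterior probability of a true event, and \citet{Z} treats measures of disagreement between entire beliefs axiomatically. With two states, it is standard to reduce such questions to the curvature of a function of one belief \citep{KG,AC}; Kartik, Lee, and Suen use that reasoning for nonlinear payoffs in their work on disclosure \citep{KLS26}. Our contribution is that the two-state test is decisive for any number of states, and the sharp results that follow. The algebraic fact behind the reduction is known in the theory of latent class models \citep{ARSZ}, as we explain after Lemma~\ref{lem:replica}.

\section{Two States Suffice}\label{sec:two}

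Fix an open interval $I=(a,b)$, possibly unbounded. There are finitely many states, $j=1,\dots,L$, with values $\omega_1\le\dots\le\omega_L$ in $I$; we write $\omega$ for the realized value. ``Increasing'' means weakly increasing, and for functions of the state it refers to the index $j$. For beliefs $\beta$ and $\beta'$, write $\beta\le_{LR}\beta'$ if $\beta(j)\beta'(j')\ge\beta(j')\beta'(j)$ whenever $j<j'$.

An experiment $\X$ specifies a density $g(s|j)$ for the signal in each state, with respect to a common reference measure. It is an \emph{MLRP-experiment} if the signals can be totally ordered so that higher signals lead to $\le_{LR}$-higher posteriors. It is \emph{more informative} than $\tX$ if the signal $\tilde s$ of $\tX$ can be generated from $s$ by a Markov kernel that does not depend on the state.

An \emph{ordered model} consists of states as above, full-support priors $\beta_A\le_{LR}\beta_B$, an MLRP-experiment $\X$, and an experiment $\tX$ than which $\X$ is more informative.\footnote{KLS also assume MLRP of $\tX$, and remark that this is not needed. Our results are the same either way, since our counterexamples have two states. Numbered results of KLS refer to arXiv:2005.05714.} Individual $i$ has prior mean $m_i$, posterior mean $m_i^s$, and expectation operator $\E_i$. Updating preserves the ordering of the beliefs, so $(m_A^s,m_B^s)$ lies in $T=\{(x,y)\in I^2:x\le y\}$.

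Let $D:T\to\R$ be continuous. We say that \emph{Anne expects information to reduce $D$} on $I$ if, in every ordered model with states in $I$,
\begin{equation}\label{e:reduce}
\E_A^{\X}\big[D(m_A^s,m_B^s)\big]\le\E_A^{\tX}\big[D(m_A^{\tilde s},m_B^{\tilde s})\big].
\end{equation}
Theorem 1 of KLS is the case $D(x,y)=y$, and their Corollary 1 is the case $D(x,y)=y-x$. The corresponding notion for Bob needs no separate treatment. Negating the states swaps the two roles, so Bob expects information to reduce $D$ on $I$ exactly when Anne expects it to reduce $D(-y,-x)$ on $-I$.

Suppose there are just two states, $l<h$. Bob's odds on $h$ are then a constant multiple $r\ge1$ of Anne's, whatever the signal. When Anne puts probability $p$ on $h$, their means are
\begin{equation}\label{e:curve}
X(p)=l+(h-l)p,\qquad Y(p)=l+(h-l)\frac{rp}{1-p+rp}.
\end{equation}

\begin{theorem}\label{thm:two}
For continuous $D:T\to\R$, the following are equivalent.
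\begin{enumerate}[label=(\roman*),nosep]
\item Anne expects information to reduce $D$ on $I$.
\item Inequality \eqref{e:reduce} holds in every ordered model with two states in $I$, an experiment $\X$ with two signals, and an uninformative $\tX$.
\item For all $l<h$ in $I$ and all $r>1$, the function $p\mapsto D(X(p),Y(p))$ is concave on $[0,1]$.
\end{enumerate}
\end{theorem}

The proof, like all those not given in the text, is in Appendix~\ref{app}. It has two ideas. First, an MLRP-experiment can be revealed gradually, by asking whether the signal is the highest one, then whether it is the next highest, and so on. Each question is an MLRP-experiment with two signals. Second, each such question has an exact replica with two states.

\begin{lemma}\label{lem:replica}
Let $\beta_A\le_{LR}\beta_B$ have full support, with $m_A<m_B$. Consider a binary signal whose probability of being high, $\psi$, is increasing and nonconstant in the state. There are numbers $l,h$ with
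\[
\omega_1\le l<m_A<m_B<h\le\omega_L
\]
and a binary signal about a state in $\{l,h\}$ with the following property. If each individual $i$ holds the prior on $\{l,h\}$ with mean $m_i$, then $i$'s probability of the high signal and $i$'s posterior mean after each signal are the same as in the original model. Moreover,
\begin{equation}\label{e:slope}
\Cov_i(\omega,\psi)=\frac{\E_B\psi-\E_A\psi}{m_B-m_A}\,(m_i-l)(h-m_i)\qquad\text{for }i=A,B.
\end{equation}
\end{lemma}

\begin{example}
Let the states be $0,1,2$, with priors $(\frac12,\frac13,\frac16)$ for Anne and $(\frac16,\frac13,\frac12)$ for Bob. The signal reveals whether the state is $2$. The replica has states $\frac13$ and $2$, in which the high signal has probability $0$ and $\frac56$. In both models the prior means are $\frac23$ and $\frac43$, and the probabilities of the high signal are $\frac16$ and $\frac12$. In both, the posterior means are $2$ after the high signal, and $\frac25$ and $\frac23$ after the low one. \hfill$\diamond$
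\end{example}

The replica's states need not be among the original ones, and they change from one question to the next. Thus Theorem~\ref{thm:two} is about all models on an interval, and does not say that a given model is equivalent to a two-state one.

Lemma~\ref{lem:replica} is essentially a translation of two known facts. Draw one of the individuals at random, draw the state from that person's prior, and then draw the signal and an auxiliary coin with success probability $(\omega-\omega_1)/(\omega_L-\omega_1)$. The person, the signal, and the coin are conditionally independent given the state, and each is monotone in it. Their $2\times2\times2$ table of probabilities is therefore log-supermodular \citep{HoRo}. Any such table is a mixture of two product distributions \citep[Proposition 2.2]{ARSZ}, which play the role of the two states. We give a direct proof that does not rely on these results and that yields \eqref{e:slope}.

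The lemma has no counterpart for three individuals.

\begin{example}
Add Carol, with $m_A<m_B<m_C$, and let $\theta=(m_B-m_A)/(m_C-m_A)$. With two states, $\beta_B=(1-\theta)\beta_A+\theta\beta_C$. After a signal that does not reveal the state, $\theta$ is multiplied by the ratio of Carol's to Bob's probability of that signal. So if no signal is revealing, Bob expects no change in $\theta$.

Now take states $0,1,2$ and the ordered priors $(\frac12,\frac14,\frac14)$, $(\frac13,\frac13,\frac13)$, and $(\frac14,\frac14,\frac12)$, so that $\theta=\frac12$. Let $\psi=(0,\frac13,1)$. After the low signal Bob agrees with Carol but not with Anne, so $\theta$ becomes $1$. After the high signal he agrees with Anne but not with Carol, so $\theta$ becomes $0$. Bob's expectation of the new $\theta$ is $\frac59$. No two-state model replicates this. \hfill$\diamond$
\end{example}

\section{The Limits of Validation}\label{sec:limits}

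\paragraph{Unbounded states.} When nothing is known about the range of the state, the test in Theorem~\ref{thm:two} can be solved in closed form.

\begin{theorem}\label{thm:real}
Let $I=\R$ and let $D:T\to\R$ be continuous.
\begin{enumerate}[label=(\alph*),nosep]
\item Anne expects information to reduce $D$ if and only if $D$ is increasing in $y$ and concave on every segment in $T$ whose endpoints are ordered coordinatewise.
\item If $D$ is bounded below, this holds if and only if $D(x,y)=f(y-x)$ for an increasing concave $f$. In that case Bob also expects information to reduce $D$.
\end{enumerate}
\end{theorem}

The conditions in part (a) are what one would derive from three facts. Anne expects her own mean to stay put, she expects Bob's to fall, and the two means move in the same direction. The theorem says that the hypotheses of KLS have no further implication of the form \eqref{e:reduce}.

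Part (b) shows that their choice of a disagreement measure was forced, up to a concave transformation. Information can raise the expected squared gap. It can also raise the expectation of $V(m_B^s)-V(m_A^s)$ for every continuous increasing $V$ that is not affine, since that difference is a function of the gap only when $V$ is affine.

\paragraph{Bounded states.} Matters are different when the state is a probability, a share, or a score on a fixed scale. For finite $a<b$, define
\[
W(m)=(m-a)(b-m),\qquad \Delta(x,y)=\frac{y-x}{(y-a)(b-x)}\quad\text{for }a\le x<y\le b,
\]
and $\Delta(x,x)=0$.

\begin{theorem}\label{thm:bounded}
Consider an ordered model with states in $[a,b]$ and $m_A<m_B$.
\begin{enumerate}[label=(\alph*),nosep]
\item For every increasing $f:[a,b]\to\R$, under the experiment $\X$,
\begin{equation}\label{e:dist}
\E_A\big[f(m_B^s)\big]\le\E_B\big[f(m_B^s)\big]-(m_B-m_A)\frac{\Cov_B\big(m_B^s,f(m_B^s)\big)}{W(m_B)}.
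\end{equation}
In particular,
\begin{equation}\label{e:fraction}
\frac{m_B-\E_A[m_B^s]}{m_B-m_A}\ \ge\ \frac{\Var_B(m_B^s)}{W(m_B)}.
\end{equation}
For all $a<m_A<m_B<b$ and every distribution $G$ on $[a,b]$ with mean $m_B$, there is a model with these prior means in which Bob believes that $m_B^s$ has distribution $G$ and \eqref{e:dist} is an equality for every $f$.
\item For $i=A,B$,
\[
\E_i^{\X}\big[\Delta(m_A^s,m_B^s)\big]\le\E_i^{\tX}\big[\Delta(m_A^{\tilde s},m_B^{\tilde s})\big].
\]
Equality holds if the only states are $a$ and $b$ and no signal reveals the state.
\end{enumerate}
\end{theorem}

IVP says that the left-hand side of \eqref{e:fraction} is nonnegative. The theorem replaces zero with the best bound that can be stated in terms of the prior means, the range of the state, and the distribution Bob assigns to his own posterior mean. For instance, let the state lie in $[0,1]$ and let Bob's prior mean be $\frac12$. If he assigns his posterior mean a standard deviation of $\frac14$, then Anne expects at least a quarter of their gap to disappear. The denominator $W(m_B)$ is the largest variance that a belief on $[a,b]$ with mean $m_B$ can have \citep{BD}. Because the bound is attained and $W(m_B)$ grows without limit as the interval widens, no positive bound of this kind holds on the real line.

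Part (b) strengthens IVP in another way. Multiplying $\Delta$ by $|ab|$ and letting $a\to-\infty$ and $b\to\infty$ gives back Corollary 1 of KLS. But on $[0,1]$, $1-\Delta$ is the ratio of the odds $m_A/(1-m_A)$ to the odds $m_B/(1-m_B)$. When the states are $0$ and $1$, no inconclusive signal changes that ratio. With any number of states, both individuals expect it to move weakly toward one.

\paragraph{Voluntary testing.} The bound has a direct reading in the testing game of KLS. At an interior equilibrium, the marginal agent has expected quality $t^*$. Agents who are tested earn an average wage $\delta_+>t^*$, and the others earn $\delta_-$. The fee for the test equals the marginal agent's expected wage if tested, less $\delta_-$. Let that agent be Anne and the market be Bob. If quality lies in $[a,b]$, then \eqref{e:fraction} shows that the fee is at most
\[
\delta_+-\delta_--(\delta_+-t^*)\,\frac{\text{variance of wages among the tested}}{W(\delta_+)}.
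\]
Dispersion in certified wages thus limits what a certifier can charge.

\section{Costly Signaling}\label{sec:signal}

\subsection{Model}

Fix an open interval $I=(a,b)$ and a continuously differentiable $V:I\to\R$ with $V'>0$. An \emph{environment} has states in $I$ with $\omega_1<\omega_L$, and a sender with type $t\in[0,1]$ and full-support private belief $\beta_t$. The belief is continuously differentiable in $t$, and the score $\varphi_t(j)=\partial_t\log\beta_t(j)$ is increasing and nonconstant in $j$. Thus higher types are more optimistic in the likelihood-ratio order.

The sender chooses effort $e\ge0$. The receiver observes $e$ and then an outside signal $s$, which is independent of the type given the state. All experiments in this section have strictly positive densities. If the receiver's posterior mean is $m$, the sender's payoff is
\[
V(m)-c(t)\,e,
\]
where $c$ is positive and continuous. To ensure single crossing, we assume that
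\begin{equation}\label{e:sc}
\beta_t(j)/c(t)\text{ is increasing in $t$ for every state $j$.}
\end{equation}
With two states and costs linear in effort, this is the single-crossing condition of KLS. For any given beliefs, it holds when $c(t)=\exp(-\lambda t)$ with $\lambda$ large.

\subsection{Equilibrium}

We study separating equilibria in which type $0$ exerts no effort. Let $m_\tau^s$ be the receiver's posterior mean when she believes that the type is $\tau$ and sees $s$. Type $t$'s marginal benefit from being taken for a higher type is
\begin{equation}\label{e:M}
M^{\X}(t)=\frac{\partial}{\partial\tau}\E_t^{\X}\big[V(m_\tau^s)\big]\Big|_{\tau=t}=\E_t^{\X}\big[V'(m_t^s)\Cov_t(\omega,\varphi_t\mid s)\big].
\end{equation}
Covariance formulas of this kind are familiar from career concerns \citep{DJT}. The next lemma is standard \citep[cf.][]{M}.

\begin{lemma}\label{lem:eq}
There is a unique separating equilibrium strategy with zero effort by type $0$. Under it, type $t$ bears the cost
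\[
C^{\X}(t)=c(t)\int_0^t\frac{M^{\X}(\tau)}{c(\tau)}\,d\tau .
\]
\end{lemma}

\subsection{Comparative statics}

Let $W(m)=(m-a)(b-m)$ as before, but omit the factor corresponding to any infinite endpoint. So $W(m)=m$ on $(0,\infty)$, and $W(m)=1$ on $\R$. Let $w=WV'$, let $\hat w$ be the least concave majorant of $w$ on $I$ (possibly infinite), and define
\[
K=\sup_{m\in I}\frac{\hat w(m)}{w(m)}\in[1,\infty].
\]

\begin{theorem}\label{thm:signal}
In every environment, if $\X$ is an MLRP-experiment that is more informative than $\tX$, then
\[
C^{\X}(t)\le K\,C^{\tX}(t)\qquad\text{for all }t>0.
\]
Conversely, for every $K'<K$ there are an environment with two states, an experiment $\X$ with two signals, and an uninformative $\tX$ such that $C^{\X}(t)>K'C^{\tX}(t)$ for all $t>0$.
\end{theorem}

The upper bound comes from applying Theorem~\ref{thm:two} to the gap in means, weighted by a function of Bob's mean.

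\begin{lemma}\label{lem:weight}
Let $v:I\to[0,\infty)$ be continuous. Anne expects information to reduce $D(x,y)=v(y)(y-x)$ on $I$ if and only if $Wv$ is concave on $I$.
\end{lemma}

\begin{corollary}\label{cor:signal}
A more informative MLRP-experiment weakly lowers every type's signaling cost, in every environment, if and only if $WV'$ is concave. Furthermore:
\begin{enumerate}[label=(\alph*),nosep]
\item On $\R$, $K=\sup V'/\inf V'$. So $K=1$ only for affine $V$.
\item On $(0,\infty)$, $K=1$ if and only if $mV'(m)$ is concave. If $V'(m)=m^{-\gamma}$, then $K=1$ for $\gamma\in[0,1]$ and $K=\infty$ otherwise.
\item On $(1,b)$ with $2\le b<\infty$ and $V'(m)=m^{-2}$, $K=b^2/(4(b-1))$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim holds because $K=1$ exactly when $w$ is concave. For (a), a positive concave function on $\R$ is constant, so $\hat w=\sup V'$. For (b), $w(m)=m^{1-\gamma}$ is concave when $\gamma\in[0,1]$. Otherwise it lies below no affine function, so $\hat w=\infty$.

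For (c), $w(m)=(b-m)(m-1)/m^2$ has $w''(m)=[2(b+1)m-6b]/m^4$, so it is concave on $(1,2]$. Since $(m-1)/m^2\le\frac14$, the line $(b-m)/4$ lies above $w$, and it meets $w$ at $m=2$ and at $m=b$. Hence $\hat w$ equals $w$ on $(1,2]$ and equals that line on $[2,b)$. On the latter interval $\hat w/w=m^2/(4(m-1))$, which is increasing.
\end{proof}

\subsection{Discussion and implications}

Information has two effects on the marginal benefit \eqref{e:M}. It lowers the expected posterior covariance, which is IVP. It also spreads out the posterior mean, and may carry it to where the sender's marginal utility is high. The curvature of $WV'$ determines whether the first effect always wins. Intermediate states cannot make matters worse than two states near the ends of $I$.

The two nonlinear payoffs in the supplementary appendix of KLS fit this pattern. On $(0,1)$, the payoff $m/(1-m)$ has convex $w$, and they find that information raises costs. The payoff $\log(m/(1-m))$ has constant $w$, and they find that information leaves costs unchanged when the states are $0$ and $1$. Corollary~\ref{cor:signal} covers all the cases in between. For example, $V(m)=m+\alpha m^2$ on $(0,1)$, with $\alpha\ge-\frac12$, has $K=1$ if and only if $-\frac14\le\alpha\le\frac12$. Some convexity is harmless, while too much concavity is not.

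On $(0,\infty)$, for a thrice differentiable $V$ with $V''<0$, the condition is
\[
-\frac{mV'''(m)}{V''(m)}\le2 .
\]
The left-hand side is relative prudence \citep{Kim}, and the same threshold governs the response of saving to interest-rate risk \citep{RS}. A worker with logarithmic utility never spends more on signaling when employers get a better MLRP test. With constant relative risk aversion two and productivities between $1$ and $10$, a better test can multiply every positive signaling cost by any factor below $25/9$. These comparisons concern costs rather than welfare, because a nonlinear $V$ makes the sender care about wage risk as well. They also take place under single crossing, so the mechanism is distinct from the pooling studied by \citet{DG}.

\section{Conclusion}

Under the ordering hypotheses of KLS, two-state examples determine which continuous functions of two posterior means are expected to fall with information. On the real line, those examples show that the gap in means is essentially the only nonnegative measure that works. On a bounded interval, they give a sharp bound on how much validation to expect. In the signaling game, they identify the payoffs for which outside information always reduces waste. We have let the states range over an interval and have considered two individuals. What happens on a fixed grid of states, or with three or more individuals, remains open.

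\appendix
\section{Proofs}\label{app}

We repeatedly use two elementary facts. First, if $\beta_A\le_{LR}\beta_B$, $\xi\ge0$, and $f$ is increasing in the state, then
\begin{equation}\label{e:star}
\E_A[\xi f]\,\E_B[\xi]\le\E_A[\xi]\,\E_B[\xi f],
\end{equation}
because the right-hand side minus the left-hand side equals
\[
\sum_{j<j'}\xi_j\xi_{j'}(f_{j'}-f_j)\big[\beta_A(j)\beta_B(j')-\beta_A(j')\beta_B(j)\big].
\]
If $\xi=1$, $f$ is nonconstant, and the priors are distinct and have full support, then the term $(j,j')=(1,L)$ is positive and the inequality is strict. Second, by the same kind of expansion, two nonconstant increasing functions have strictly positive covariance under any full-support belief.

\begin{proof}[\textbf{Proof of Lemma \ref{lem:replica}}]
Write $x=m_A$, $y=m_B$, $\pi_i=\E_i\psi$, and $\sigma_i=\Cov_i(\omega,\psi)$. By the two facts, $\sigma_i>0$ and $\kappa:=(\pi_B-\pi_A)/(y-x)>0$. Define
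\[
Q(z)=\frac{\E_A[(\omega-z)\psi]\;\E_B[\omega-z]-\E_A[\omega-z]\;\E_B[(\omega-z)\psi]}{y-x}.
\]
This is a quadratic in $z$ with leading coefficient $-\kappa$, and $Q(m_i)=\sigma_i>0$ for both $i$. Therefore
\[
Q(z)=\kappa(z-l)(h-z)\quad\text{for some }l<x<y<h,
\]
which gives \eqref{e:slope}.

Inequality \eqref{e:star} with $f=\psi$ and $\xi=\omega-\omega_1$ gives $Q(\omega_1)\le0$. With $\xi=\omega_L-\omega$ it gives $Q(\omega_L)\le0$. Since $\omega_1\le x$ and $y\le\omega_L$, we get $\omega_1\le l$ and $h\le\omega_L$.

Let $\hat\psi(z)=\pi_A+\kappa(z-x)$, so that $\hat\psi(m_i)=\pi_i$ for both $i$. We claim that $0\le\hat\psi(l)<\hat\psi(h)\le1$. Let $z_0\le x$ solve $\hat\psi(z_0)=0$. Then $\E_i[\omega-z_0]=\pi_i/\kappa$, and so
\[
\kappa(y-x)Q(z_0)=\E_A[\psi(\omega-z_0)]\,\E_B[\psi]-\E_A[\psi]\,\E_B[\psi(\omega-z_0)]\le0
\]
by \eqref{e:star} with $\xi=\psi$. Hence $z_0\le l$. Next let $z_1\ge y$ solve $\hat\psi(z_1)=1$, so that $\E_i[\omega-z_1]=-(1-\pi_i)/\kappa$. Replacing $\psi$ by $\psi-1$ leaves $Q$ unchanged, and so
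\[
\kappa(y-x)Q(z_1)=\E_A[(1-\psi)(\omega-z_1)]\,\E_B[1-\psi]-\E_A[1-\psi]\,\E_B[(1-\psi)(\omega-z_1)]\le0
\]
by \eqref{e:star} with $\xi=1-\psi$. Hence $z_1\ge h$, and the claim follows.

In the replica, let the high signal have probability $\hat\psi(l)$ in state $l$ and $\hat\psi(h)$ in state $h$. Since $\hat\psi$ is affine, individual $i$ assigns the high signal probability $\hat\psi(m_i)=\pi_i$. The covariance between the state and $\hat\psi$ is $\kappa(m_i-l)(h-m_i)=\sigma_i$. In both models, then, $i$'s posterior means are $m_i+\sigma_i/\pi_i$ and $m_i-\sigma_i/(1-\pi_i)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:two}}]
Clearly (i) implies (ii). With two states, every experiment has the MLRP, and every splitting of Anne's prior into two posteriors with the right average is induced by an experiment. So (ii) is equivalent to the concavity of $D(X(p),Y(p))$ for all $l<h$ and $r\ge1$. The case $r=1$ follows from the cases $r>1$ by continuity. Thus (ii) and (iii) are equivalent, and each implies that $D(x,x)$ is concave in $x$.

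Assume (ii) and fix an ordered model. The ratio $\Lambda=\beta_B/\beta_A$ is positive and increasing. For any belief $\beta$, let $\beta^\Lambda$ be the belief proportional to $\Lambda\beta$. Whenever Anne's posterior is $\beta$, Bob's is $\beta^\Lambda$. Let $F(\beta)$ be the value of $D$ at the means of $\beta$ and $\beta^\Lambda$. This function is continuous on the simplex. Call a set of beliefs a \emph{chain} if any two of its elements are comparable under $\le_{LR}$. We first show that
\begin{equation}\label{e:jensen}
\int F\,d\mu\le F(\bar\beta)
\end{equation}
for every probability measure $\mu$ on a closed chain, where $\bar\beta$ is the mean of $\mu$.

\emph{Step 1: two atoms.} Let $\mu$ put weights $1-\lambda$ and $\lambda$ on $\beta'\le_{LR}\beta''$. Delete the states outside the support of $\bar\beta$. The function $\psi=\lambda\beta''/\bar\beta$ is increasing, and the binary signal it defines moves the belief $\bar\beta$ to $\beta'$ or $\beta''$ with these weights. If $\psi$ is constant, or all remaining states have the same value, \eqref{e:jensen} is an equality. If $\Lambda$ is constant on the remaining states, \eqref{e:jensen} follows from the concavity of $D(x,x)$. Otherwise the mean of $\bar\beta^\Lambda$ strictly exceeds that of $\bar\beta$, and Lemma~\ref{lem:replica} applies. The replica has states in $I$ and gives the same values to both sides of \eqref{e:jensen}. So \eqref{e:jensen} follows from (ii).

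\emph{Step 2: finitely many atoms.} Of two distinct comparable beliefs, the dominating one has the strictly higher expected index $j$, by the expansion following \eqref{e:star}. So the atom with the highest expected index dominates all the others. It also dominates their weighted average, because the inequalities defining $\le_{LR}$ are linear in each belief. By induction on the number of atoms, replacing the other atoms with their average weakly raises $\int F\,d\mu$. Step 1 then gives \eqref{e:jensen}.

\emph{Step 3: general measures.} A closed chain is compact. Partition it into finitely many Borel sets of small diameter, and move the mass of each set to one of its points. Step 2 applies to the resulting measure. As the diameters go to zero, \eqref{e:jensen} follows from the uniform continuity of $F$.

Finally, generate $(j,s,\tilde s)$ from Anne's prior, the experiment $\X$, and the garbling kernel. Her posterior given $(s,\tilde s)$ is $\beta_A^s$. By the MLRP these posteriors lie in a chain, and the closure of a chain is a chain. Almost surely, the conditional distribution of $\beta_A^s$ given $\tilde s$ is concentrated on that closed chain and has mean $\beta_A^{\tilde s}$. By \eqref{e:jensen}, $\E_A[F(\beta_A^s)\mid\tilde s]\le F(\beta_A^{\tilde s})$. Taking expectations gives \eqref{e:reduce}.
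\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:real}}]
(a) Suppose $D$ satisfies the two conditions. In \eqref{e:curve}, $X$ is increasing and affine, and $Y$ is increasing and concave. So for $p=\theta p_1+(1-\theta)p_2$,
\begin{align*}
\theta D(X(p_1),Y(p_1))+(1-\theta)D(X(p_2),Y(p_2))&\le D\big(X(p),\,\theta Y(p_1)+(1-\theta)Y(p_2)\big)\\
&\le D(X(p),Y(p)).
\end{align*}
This is condition (iii) of Theorem~\ref{thm:two}.

Conversely, assume (iii). On the curve \eqref{e:curve}, if $X=l+u$ then
\[
Y=l+\frac{ru}{1+(r-1)u/(h-l)}.
\]
Letting $h\to\infty$ shows that $D(l+u,l+ru)$ is concave in $u\ge0$. Similarly, if $X=h-u$ then
\[
Y=h-\frac{u}{r-(r-1)u/(h-l)}.
\]
Letting $l\to-\infty$ shows that $D(h-u,h-u/r)$ is concave in $u\ge0$. These rays contain every segment in $T$ with slope in $(0,1)\cup(1,\infty)$. Slopes $0$, $1$, and $\infty$ follow by continuity.

For monotonicity, fix $l<y_1<y_2<h$ and let $p_1<p_2$ solve $Y(p_1)=y_1$ and $Y(p_2)=y_2$. Concavity at the points $p_1<p_2<1$ gives
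\[
D(X(p_2),y_2)\ge\frac{1-p_2}{1-p_1}\,D(X(p_1),y_1)+\frac{p_2-p_1}{1-p_1}\,D(h,h).
\]
As $r\to\infty$, both $p_1$ and $p_2$ tend to zero, so $D(l,y_2)\ge D(l,y_1)$. Continuity extends this to $y_1=l$.

(b) Suppose $D$ is bounded below and satisfies the conditions in (a). For each $d\ge0$, the function $x\mapsto D(x,x+d)$ is concave and bounded below on $\R$, hence constant. So $D(x,y)=f(y-x)$, and $f$ is increasing and concave because $D$ is increasing and concave in $y$. Conversely, any such $D$ satisfies the conditions in (a). It also satisfies $D(-y,-x)=D(x,y)$, which gives the claim about Bob.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:bounded}}]
(a) Let $\psi(j)$ be the expectation of $f(m_B^s)$ in state $j$. By the MLRP, $m_B^s$ is increasing in $s$, and the signal increases with the state in the sense of first-order stochastic dominance. So $\psi$ is increasing. By iterated expectations,
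\[
\E_i\psi=\E_i[f(m_B^s)]\qquad\text{and}\qquad\Cov_B(\omega,\psi)=\Cov_B\big(m_B^s,f(m_B^s)\big).
\]
Thus \eqref{e:dist} is equivalent to
\begin{equation}\label{e:cov}
(m_B-m_A)\Cov_B(\omega,\psi)\le(\E_B\psi-\E_A\psi)\,W(m_B).
\end{equation}
If $\psi$ is constant, both sides vanish. Otherwise, a positive affine transformation puts the values of $\psi$ in $[0,1]$. Then \eqref{e:cov} follows from \eqref{e:slope}, because $a\le l<m_B<h\le b$. Taking $f(m)=m$ gives \eqref{e:fraction}.

If the only states are $a$ and $b$, then $\psi$ is affine in $\omega$ and $\Var_B(\omega)=W(m_B)$, so \eqref{e:cov} is an equality. Given $G$, let the signal $s\in[a,b]$ have density, with respect to $G$, equal to $(s-a)/(m_B-a)$ in state $b$ and $(b-s)/(b-m_B)$ in state $a$. This is an MLRP-experiment. Under it $m_B^s=s$, and Bob believes that $s$ has distribution $G$.

(b) By an affine change of units, take $a=0$ and $b=1$. First let the states lie in $(0,1)$, and check condition (iii) of Theorem~\ref{thm:two}. For $0<l<h<1$, put $U(p)=l(1-p)+rhp$ and $Z(p)=1-X(p)$. Since
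\begin{equation}\label{e:gap}
Y(p)=\frac{U(p)}{1-p+rp}\qquad\text{and}\qquad Y(p)-X(p)=\frac{(h-l)(r-1)\,p(1-p)}{1-p+rp},
\end{equation}
we have
\[
\Delta(X(p),Y(p))=(h-l)(r-1)\frac{p(1-p)}{U(p)Z(p)}.
\]
Both $U$ and $Z$ are affine and positive on $[0,1]$. The first is increasing, with root $p_1<0$, and the second is decreasing, with root $p_2>1$. By partial fractions,
\[
\frac{p(1-p)}{U(p)Z(p)}=\text{constant}+\frac{p_1(1-p_1)}{Z(p_1)}\cdot\frac1{U(p)}+\frac{p_2(1-p_2)}{U(p_2)}\cdot\frac1{Z(p)}.
\]
Both coefficients are negative, while $1/U$ and $1/Z$ are convex on $[0,1]$. So (iii) holds, which proves the inequality for Anne. It holds for Bob because $\Delta(1-y,1-x)=\Delta(x,y)$.

To allow states at the endpoints, apply this result on the interval $(-\varepsilon,1+\varepsilon)$. The corresponding functions increase pointwise to $\Delta$ as $\varepsilon\downarrow0$, and monotone convergence applies. Finally, if the states are $0$ and $1$, then $\Delta=1-1/r$ after every signal that does not reveal the state.
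\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:eq}}]
Let $u_j(\tau)$ be the expectation of $V(m_\tau^s)$ in state $j$, and let $\Pi(t,\tau)=\sum_j\beta_t(j)u_j(\tau)$. Differentiating Bayes' rule gives $\partial_\tau m_\tau^s=\Cov_\tau(\omega,\varphi_\tau\mid s)$. This is strictly positive, continuous in $\tau$, and uniformly bounded. By dominated convergence, each $u_j$ is continuously differentiable with $u_j'>0$, and \eqref{e:M} holds with $M^{\X}>0$.

If $\rho$ is a separating equilibrium strategy, incentive compatibility for $t<\tau$ requires
\[
\frac{\Pi(t,\tau)-\Pi(t,t)}{c(t)}\le\rho(\tau)-\rho(t)\le\frac{\Pi(\tau,\tau)-\Pi(\tau,t)}{c(\tau)}.
\]
Hence $\rho$ is differentiable with $\rho'=M^{\X}/c$. Together with $\rho(0)=0$, this determines $\rho$ and the stated cost.

Conversely, this $\rho$ is strictly increasing. Type $t$'s payoff from mimicking $\tau$ has derivative in $\tau$ equal to
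\[
c(t)\sum_j\left[\frac{\beta_t(j)}{c(t)}-\frac{\beta_\tau(j)}{c(\tau)}\right]u_j'(\tau).
\]
By \eqref{e:sc}, this is nonnegative for $\tau<t$ and nonpositive for $\tau>t$. Effort above $\rho(1)$ is unprofitable if it is attributed to type $1$. So $\rho$ is an equilibrium strategy.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:weight}}]
For $l<h$ in $I$, let $w_{l,h}(m)=(m-l)(h-m)v(m)$, and let $N(p)=1-p+rp$. By \eqref{e:curve} and \eqref{e:gap},
\[
D(X(p),Y(p))=\frac{r-1}{r(h-l)}\,N(p)\,w_{l,h}(Y(p)).
\]
Here $Y=U/N$, with $U$ and $N$ affine and $N>0$. If $w_{l,h}$ is concave on $[l,h]$, then $Nw_{l,h}(U/N)$ is concave in $p$, since it is the perspective of a concave function composed with an affine map. Conversely, $Nw_{l,h}(Y)$ tends to $w_{l,h}(X)$ as $r\downarrow1$. So by Theorem~\ref{thm:two}, Anne expects information to reduce $D$ if and only if every $w_{l,h}$ is concave on $[l,h]$.

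Let $l\downarrow a$ and $h\uparrow b$, dividing $w_{l,h}$ by $|l|$ if $a=-\infty$ and by $h$ if $b=\infty$. The pointwise limit is $Wv$. So concavity of all the $w_{l,h}$ implies concavity of $Wv$.

Now suppose $Wv$ is concave. It is the infimum of its supporting lines, each of which is nonnegative on $I$. An affine function that is nonnegative on $I$, once divided by $W$, is a nonnegative combination of $1$, $1/(m-a)$, and $1/(b-m)$, where terms with an infinite endpoint are omitted. So $v$ is an infimum of such combinations. Each of the three functions becomes concave on $[l,h]$ when multiplied by $(m-l)(h-m)$. This is clear for the first, and for the others
\begin{align*}
\frac{(m-l)(h-m)}{m-a}&=\text{affine}-\frac{(l-a)(h-a)}{m-a},\\
\frac{(m-l)(h-m)}{b-m}&=\text{affine}-\frac{(b-l)(b-h)}{b-m}.
\end{align*}
An infimum of concave functions is concave, so every $w_{l,h}$ is concave.
\end{proof}

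\begin{proof}[\textbf{Proof of Theorem \ref{thm:signal}}]
\emph{Upper bound.} We may assume $K<\infty$. Then $v=\hat w/W$ is continuous, $Wv$ is concave, and $V'\le v\le KV'$. Fix a type $t$, and set
\[
\beta_B=\beta_t,\qquad\beta_A=(1-\varepsilon\varphi_t)\beta_t.
\]
Since $\E_t\varphi_t=0$, for small $\varepsilon>0$ these are full-support priors with $\beta_A\le_{LR}\beta_B$. Under any experiment, the density of Anne's signal distribution with respect to Bob's is $1-\varepsilon\E_t[\varphi_t\mid s]$, and
\[
m_B^s-m_A^s=\frac{\varepsilon\Cov_t(\omega,\varphi_t\mid s)}{1-\varepsilon\E_t[\varphi_t\mid s]}.
\]
Therefore
\[
\E_A\big[v(m_B^s)(m_B^s-m_A^s)\big]=\varepsilon\,\E_t\big[v(m_t^s)\Cov_t(\omega,\varphi_t\mid s)\big].
\]
By Lemma~\ref{lem:weight}, this quantity is weakly smaller under $\X$ than under $\tX$. The covariances are nonnegative, so
\[
M^{\X}(t)\le\E_t^{\X}\big[v(m_t^s)\Cov_t(\omega,\varphi_t\mid s)\big]\le\E_t^{\tX}\big[v(m_t^{\tilde s})\Cov_t(\omega,\varphi_t\mid\tilde s)\big]\le K\,M^{\tX}(t).
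\]
Lemma~\ref{lem:eq} gives $C^{\X}\le KC^{\tX}$.

\emph{Lower bound.} If $K'<1$, take both experiments uninformative. So let $1\le K'<K$. In one dimension, the least concave majorant is the supremum over chords. Hence there are $m_1<m_0<m_2$ in $I$ and $\theta\in(0,1)$ with $m_0=\theta m_1+(1-\theta)m_2$ and
\[
\theta w(m_1)+(1-\theta)w(m_2)>K'w(m_0).
\]
Let $w_{l,h}(m)=(m-l)(h-m)V'(m)$. By the limit used in the proof of Lemma~\ref{lem:weight}, there are $l<m_1$ and $h>m_2$ in $I$ such that the same strict inequality holds with $w_{l,h}$ in place of $w$.

Take the states $l$ and $h$, and let $p_0$ be the probability of $h$ that gives mean $m_0$. Let $\X$ be the binary experiment that splits this belief into those with means $m_1$ and $m_2$. Both posteriors are interior, so $\X$ has positive densities. Let $\tX$ be uninformative. Let type $t$ put probability $p_0+\eta t$ on $h$, for a small $\eta>0$, and choose $c(t)=\exp(-\lambda t)$ with $\lambda$ large enough for \eqref{e:sc}.

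With two states, $\varphi_t$ is an affine function of $\omega$ with positive slope, and the posterior variance at mean $m$ is $(m-l)(h-m)$. Writing $m_t$ for the mean of $\beta_t$, we obtain from \eqref{e:M}
\[
\frac{M^{\X}(t)}{M^{\tX}(t)}=\frac{\E_t^{\X}[w_{l,h}(m_t^s)]}{w_{l,h}(m_t)}.
\]
The right-hand side is a continuous function of the belief $p_0+\eta t$, and it exceeds $K'$ at $p_0$. For small $\eta$, it therefore exceeds $K'$ for all $t\in[0,1]$. Lemma~\ref{lem:eq} then gives $C^{\X}(t)>K'C^{\tX}(t)$ for all $t>0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Allman et al.(2015)]{ARSZ}
Allman, E. S., J. A. Rhodes, B. Sturmfels, and P. Zwiernik (2015). ``Tensors of Nonnegative Rank Two.'' \emph{Linear Algebra and its Applications} 473, 37--53.

\bibitem[Alonso and C\^amara(2016)]{AC}
Alonso, R., and O. C\^amara (2016). ``Bayesian Persuasion with Heterogeneous Priors.'' \emph{Journal of Economic Theory} 165, 672--706.

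\bibitem[Bhatia and Davis(2000)]{BD}
Bhatia, R., and C. Davis (2000). ``A Better Bound on the Variance.'' \emph{American Mathematical Monthly} 107, 353--357.

\bibitem[Daley and Green(2014)]{DG}
Daley, B., and B. Green (2014). ``Market Signaling with Grades.'' \emph{Journal of Economic Theory} 151, 114--145.

\bibitem[Dewatripont et al.(1999)]{DJT}
Dewatripont, M., I. Jewitt, and J. Tirole (1999). ``The Economics of Career Concerns, Part I: Comparing Information Structures.'' \emph{Review of Economic Studies} 66, 183--198.

\bibitem[Escud\'e et al.(2026)]{EOSV}
Escud\'e, M., P. Onuchic, L. Sinander, and Q. Valenzuela-Stookey (2026). ``Misperception and Informativeness in Statistical Discrimination.'' arXiv:2508.20053.

\bibitem[Francetich and Kreps(2014)]{FK}
Francetich, A., and D. Kreps (2014). ``Bayesian Inference Does Not Lead You Astray\dots\ On Average.'' \emph{Economics Letters} 125, 444--446.

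\bibitem[Hart and Rinott(2020)]{HR}
Hart, S., and Y. Rinott (2020). ``Posterior Probabilities: Dominance and Optimism.'' \emph{Economics Letters} 194, 109352.

\bibitem[Holland and Rosenbaum(1986)]{HoRo}
Holland, P. W., and P. R. Rosenbaum (1986). ``Conditional Association and Unidimensionality in Monotone Latent Variable Models.'' \emph{Annals of Statistics} 14, 1523--1543.

\bibitem[Kamenica and Gentzkow(2011)]{KG}
Kamenica, E., and M. Gentzkow (2011). ``Bayesian Persuasion.'' \emph{American Economic Review} 101, 2590--2615.

\bibitem[Kartik, Lee, and Suen(2021)]{KLS}
Kartik, N., F. X. Lee, and W. Suen (2021). ``Information Validates the Prior: A Theorem on Bayesian Updating and Applications.'' \emph{American Economic Review: Insights} 3, 165--182. arXiv:2005.05714.

\bibitem[Kartik, Lee, and Suen(2026)]{KLS26}
Kartik, N., F. X. Lee, and W. Suen (2026). ``Multi-Sender Disclosure with Costs.'' arXiv:2601.10048, and earlier working-paper versions.

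\bibitem[Kimball(1990)]{Kim}
Kimball, M. S. (1990). ``Precautionary Saving in the Small and in the Large.'' \emph{Econometrica} 58, 53--73.

\bibitem[Mailath(1987)]{M}
Mailath, G. J. (1987). ``Incentive Compatibility in Signaling Games with a Continuum of Types.'' \emph{Econometrica} 55, 1349--1365.

\bibitem[Rothschild and Stiglitz(1971)]{RS}
Rothschild, M., and J. E. Stiglitz (1971). ``Increasing Risk II: Its Economic Consequences.'' \emph{Journal of Economic Theory} 3, 66--84.

\bibitem[Zanardo(2017)]{Z}
Zanardo, E. (2017). ``How to Measure Disagreement?'' Working paper, Columbia University.

\end{thebibliography}

\end{document}
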